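\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PK}{\mathcal{P}^{\mathrm{KS}}}
\newcommand{\PS}{\mathcal{P}^{\mathrm{SARP}}}
\newcommand{\PG}{\mathcal{P}^{\mathrm{GARP}}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\tr}{tr}

\title{Linear Characterizations of Random Utility on Budgets:\\
Ties, Lower Bounds, and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under continuous demand, Chang, Saito and Zhu characterize random utility on $J$ linear budgets by flows on a digraph with up to $2^J$ nodes. We remove the continuity assumption. For a fixed number of goods, our networks have size at most $2^J$ under SARP and $3^J$ under GARP, up to polynomial factors. Neither base can be lowered uniformly in the number of goods. For every $\varepsilon\in(0,1)$ and all large $J$, some $J$ budgets with $O(\varepsilon^{-4})$ goods require $2^{(1-\varepsilon)J}$, respectively $3^{(1-\varepsilon)J}$, inequalities in every linear extended formulation. The first bound holds even under continuous demand. In contrast, with at most three goods, continuous demand and large $J$, at most $(2-\delta)^J$ nodes of the original digraph suffice, where $\delta>0$ is a very small absolute constant. With four goods, all $2^J$ nodes can be necessary.
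\end{abstract}

\section{Introduction}

This note concerns the random utility model of Kitamura and Stoye \cite{KS} (hereafter KS), with $J$ budgets and $K$ goods. Chang, Saito and Zhu \cite[Theorem~2]{CSZ} (hereafter CSZ), extending Fiorini \cite{Fiorini}, prove that under continuous demand the rationalizable choice probabilities are the images of unit flows on a multi-arc powerset digraph. This digraph underlies the algorithm for budget data in \cite{CSZmain}. It has at most $I\,2^{J-1}$ arcs, where the number $I$ of choice probabilities is polynomial in $J$ for fixed $K$. We strengthen their theorem in three ways:
\begin{enumerate}
\item We drop continuity of demand, so that intersections of budgets may be chosen with positive probability. SARP and GARP then define different models. We characterize them by networks with at most $I\,2^{J-1}$ and $I\,3^{J-1}$ arcs, respectively (Theorem~\ref{thm:ties}).\footnote{The second network adapts the network for weak orders of Davis-Stober et al.\ \cite{DS}.}

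\item Our main result (Theorem~\ref{thm:lower}) is that the bases $2$ and $3$ are optimal among \textbf{\textit{all linear characterizations}}, in the limit of many goods. For every large fixed $K$ and all large $J$, we give explicit budgets for which any linear system, with arbitrary auxiliary variables, needs
\[
2^{(1-O(K^{-1/4}))J}\quad\text{inequalities under SARP,}\qquad
3^{(1-O(K^{-1/4}))J}\quad\text{under GARP.}
\]
The first bound already holds for the polytope studied by CSZ. No complexity-theoretic hypothesis is used.

\item We show that the base $2$ is \emph{not} optimal with three goods (Theorem~\ref{thm:prune}). If $K\le3$ and $J$ is large, the theorem of CSZ remains true after deleting all but $(2-\delta)^J$ suitably chosen nodes, for a very small absolute constant $\delta>0$. The restriction on $K$ is sharp: for each $K\ge4$ there are budgets for which no node can be deleted.\footnote{For two goods, Hoderlein and Stoye \cite{HS} already give a closed-form characterization, so the case of interest is $K=3$.}
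\end{enumerate}

The closest precedents for our lower bound lie outside demand theory. G\"o\"os, Jain and Watson \cite{GJW} obtain bounds of the form $2^{\Omega(n/\log n)}$ from sparse parity systems, and Pelleriti and Pokutta \cite{PP}, building on Kothari and Lin \cite{KL}, obtain $2^{\Omega(n)}$. Those results do not identify the base of the exponential, which is what a comparison with the powerset digraph requires. We are not aware of a published exponential lower bound for the KS polytope with a fixed number of goods.

Section~\ref{sec:setup} recalls the setup. Sections~\ref{sec:ties}, \ref{sec:lower} and~\ref{sec:prune} present the three results, each after an example or an informal discussion. The proofs are collected in Section~\ref{sec:proofs}.

\section{Review of the Setup in KS and CSZ}\label{sec:setup}

\subsection{Budgets and Patches}

Write $[J]=\{1,\dots,J\}$. The budgets are $\B_j=\{y\in\R^K_+:p_j^\top y=1\}$ for $j\in[J]$, with distinct, strictly positive price vectors. We often identify a budget with its index.

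\begin{definition}[Levels and patches]
The \emph{level} of a bundle $y$ relative to $\B_\ell$ is $0$ if $p_\ell^\top y>1$, is $1$ if $p_\ell^\top y=1$, and is $2$ if $p_\ell^\top y<1$. A \emph{patch} is a maximal set of bundles in $\bigcup_j\B_j$ that have the same level relative to each budget. An \emph{intersection patch} lies on at least two budgets.
\end{definition}

Thus the levels $0,1,2$ mean strictly above, on, and strictly below. A choice probability vector has one coordinate for each pair $(x,j)$ such that $x$ is a patch on $\B_j$. Let $I$ be the number of these pairs. Since $n$ affine functions on $\R^d$ have at most $(2n+1)^d$ sign patterns,
\begin{equation}\label{eq:I}
I\le J(2J)^{K-1}.
\end{equation}

\subsection{Rational Types}

A \emph{choice type} specifies a patch $x_j\subseteq\B_j$ for each $j$. We identify it with its indicator vector in $\{0,1\}^I$. Its \emph{revealed-preference graph} has node set $[J]$ and an arc $\ell\to j$, for $\ell\ne j$, whenever $x_j$ has level $1$ or $2$ relative to $\B_\ell$. The arc is \emph{strict} if the level is $2$.

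\begin{definition}[Rational types]
A choice type is a \emph{GARP type} if no cycle of its graph contains a strict arc. It is a \emph{SARP type} if the budgets on any one cycle all select the same patch. The convex hulls of these types are $\PG$ and $\PS$.
\end{definition}

These are the usual axioms, applied to the data obtained by fixing one bundle in each patch. For a type that selects no intersection patch, both say that the graph is acyclic. We call such an acyclic type a \emph{KS type}, and write $\PK$ for the convex hull of the KS types. This is the polytope of CSZ, whose continuity assumption gives intersection patches probability zero. It is a face of both $\PS$ and $\PG$.

\subsection{Networks and Their Size}

Each network $\G$ below is acyclic, with source $\varnothing$ and terminal node $[J]$, and its arcs carry labels $(x,j)$. Let $\mathcal F_\G$ be the polytope of nonnegative unit flows from $\varnothing$ to $[J]$. It is the convex hull of the incidence vectors of paths, where ``path'' always means a path from $\varnothing$ to $[J]$. The coordinate $(x,j)$ of $L_\G f$ is the total flow of $f$ on arcs with that label. We say that $\G$ \emph{represents} the polytope $L_\G(\mathcal F_\G)$.

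The nodes of the multi-arc powerset digraph $\G^{\mathrm{KS}}$ are sets $S\subseteq[J]$. For $j\notin S$, there is an arc $S\to S\cup\{j\}$ labeled $(x,j)$ for each nonintersection patch $x\subseteq\B_j$ that lies strictly above all budgets outside $S\cup\{j\}$. Nodes unreachable from $\varnothing$ are dropped. CSZ prove that $\G^{\mathrm{KS}}$ represents $\PK$.

\begin{definition}[Extension complexity]
For a polytope $\mathcal P$, let $\xc(\mathcal P)$ be the least number of inequalities in a system of linear equations and inequalities whose solution set is mapped onto $\mathcal P$ by an affine map.
\end{definition}

If $\G$ represents $\mathcal P$, then $\xc(\mathcal P)$ is at most the number of arcs of $\G$. Passing to a face does not increase $\xc$, because it only adds an equation.

\section{Network-Flow Characterizations with Ties}\label{sec:ties}

\subsection{An Example}

Let $p_1=(\frac12,\frac14,\frac14)$, $p_2=(\frac14,\frac12,\frac14)$ and $p_3=(\frac14,\frac14,\frac12)$. A consumer with utility $y_1+y_2+y_3$ may choose $(0,0,4)$ from $\B_1$, $(4,0,0)$ from $\B_2$, and $(0,4,0)$ from $\B_3$. The revealed-preference graph is the cycle $1\to3\to2\to1$, with no strict arc. This is a GARP type but not a SARP type.

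None of the three choices is strictly above both other budgets, so the budgets cannot be removed one at a time. We will remove an entire indifference class at once. Under SARP the class selects a single patch, and that patch determines the class. Under GARP the network also has to record the class. Each budget is then already removed, currently being removed, or remaining, which accounts for the base $3$.

\subsection{Formal Definitions}

\begin{definition}[SARP network]
The nodes of $\G^{\mathrm{SARP}}$ are the sets $S\subseteq[J]$. Suppose that a patch $x$ lies on or above every budget outside $S$, and that $T=\{j\notin S:x\subseteq\B_j\}$ is nonempty. Then there is one arc $S\to S\cup T$ carrying all the labels $(x,j)$, $j\in T$.
\end{definition}

\begin{definition}[GARP network]
The network $\G^{\mathrm{GARP}}$ has a node for each $S\subseteq[J]$, and a node $(S,T,h)$ for all disjoint $S,T\subseteq[J]$ and $0<h<|T|$. Write $(S,T,0)$ for $S$ and $(S,T,|T|)$ for $S\cup T$. If $j$ is the $h$th smallest element of $T$, there is an arc
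\[
(S,T,h-1)\longrightarrow(S,T,h)
\]
labeled $(x,j)$ for every patch $x\subseteq\B_j$ that lies on or above all budgets in $T$ and strictly above all budgets outside $S\cup T$.
\end{definition}

\begin{theorem}\label{thm:ties}
For any collection of budgets, $\G^{\mathrm{SARP}}$ represents $\PS$ and $\G^{\mathrm{GARP}}$ represents $\PG$. These networks have at most $I\,2^{J-1}$ and $I\,3^{J-1}$ arcs, respectively.
\end{theorem}

\section{Lower Bounds for Linear Characterizations}\label{sec:lower}

\subsection{Preliminary Discussion}

If $K$ may grow with $J$, there can be exponentially many patches, and a large system is no surprise. We therefore fix $K$. By \eqref{eq:I} the polytopes then have polynomial dimension, and one might hope that better auxiliary variables would replace $2^J$ by, say, $2^{J/2}$.

To rule this out, we divide almost all the budgets into blocks of a large constant size $b$. The few others serve as tests. The \emph{state} of a block records which of its budgets yield higher, equal, or lower utility than the tests. A block has nearly $2^b$ states without ties and nearly $3^b$ with ties. On a suitable face of the polytope, the patch selected on a test reveals the states of a bounded number of blocks.

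Now assign a short string of signs to every state of every block, and let each test check one parity equation in these signs. If the equations are inconsistent, some test always fails, and this gives a valid inequality. We prove that deriving all such inequalities takes almost as many constraints, on a logarithmic scale, as there are joint states of the blocks.

\subsection{The Lower-Bound Theorem}

Put $t_j=j/(J+1)$ and
\begin{equation}\label{eq:prices}
p_j=\left(\binom{K-1}{h}t_j^{\,h}(1-t_j)^{K-1-h}\right)_{h=0}^{K-1},\qquad j\in[J].
\end{equation}
For $K\ge2$ these prices are positive and distinct. All the budgets pass through the bundle $\mathbf 1=(1,\dots,1)$.

\begin{theorem}\label{thm:lower}
Fix $K$ such that $\varepsilon:=250K^{-1/4}<1$. For all sufficiently large $J$, the budgets \eqref{eq:prices} satisfy
\[
\xc(\PS)\ge\xc(\PK)\ge2^{(1-\varepsilon)J}
\qquad\text{and}\qquad
\xc(\PG)\ge3^{(1-\varepsilon)J}.
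\]
\end{theorem}

\begin{remark}
Together with Theorem~\ref{thm:ties} and \eqref{eq:I}, this determines the smallest $c$ such that, for every fixed $K$, all collections of budgets admit a linear characterization of size $c^{J+o(J)}$. It is $c=2$ for $\PK$ and $\PS$, and $c=3$ for $\PG$. In particular, for large fixed $K$, replacing SARP by GARP can increase the required size by an exponential factor.
\end{remark}

\begin{remark}
The theorem is a worst-case statement about the size of linear systems. It does not bound the running time of other methods, and its constants have not been optimized.
\end{remark}

\section{Pruning the Multi-arc Powerset Digraph}\label{sec:prune}

\subsection{An Example}

CSZ discard unreachable nodes. Reachable nodes can be redundant too, because one type may have several paths. Take their example with prices $(\frac29,\frac19)$, $(\frac18,\frac16)$ and $(\frac1{12},\frac13)$, in which all eight nodes are reachable. On a path through $\{1,3\}$, the patches selected on $\B_1$ and $\B_3$ lie above all other budgets. No patch on $\B_2$ lies below both $\B_1$ and $\B_3$. The same type is therefore obtained from the order $1,2,3$ or the order $3,2,1$, and the node $\{1,3\}$ can be deleted.

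\subsection{The Pruning Theorem}

\begin{definition}
A set of nodes of $\G^{\mathrm{KS}}$ is \emph{sufficient} if it contains $\varnothing$ and $[J]$ and the subnetwork it induces represents $\PK$.
\end{definition}

\begin{theorem}\label{thm:prune}
There are absolute constants $\delta>0$ and $J_0$ such that the following hold.
\begin{enumerate}
\item If $K\le3$ and $J\ge J_0$, every collection of $J$ budgets has a sufficient set of at most $(2-\delta)^J$ nodes. In particular, $\xc(\PK)\le I\,(2-\delta)^J$.
\item For every $K\ge4$ and every $J$, there are $J$ budgets for which the only sufficient set consists of all $2^J$ subsets of $[J]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part~1 is an existence result, and the value of $\delta$ in our proof is too small to matter in computations. Part~2 concerns subnetworks only. For a given $K\ge4$, we leave open whether some other formulation always has size $(2-\delta_K)^J$ with $\delta_K>0$. By Theorem~\ref{thm:lower}, any such $\delta_K$ is $O(K^{-1/4})$.
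\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ties}}

Say that an ordered partition $(T_1,\dots,T_r)$ of $[J]$ \emph{supports} a choice type if, for every $h$ and $j\in T_h$, the patch $x_j$ lies on or above all budgets in $T_h$ and strictly above all budgets in later classes.

If a partition supports a type, then no arc of its graph points to an earlier class, and every strict arc points to a later class. Each cycle therefore stays in one class and has no strict arc, so the type is a GARP type. Conversely, a GARP type is supported by the strongly connected components of its graph, listed in topological order. The same two observations show that a type is a SARP type if and only if it has a supporting partition in which each class selects a single patch.

A path in $\G^{\mathrm{GARP}}$ is, by construction, a choice type together with a supporting partition. Its image under $L_{\G^{\mathrm{GARP}}}$ is that type. Taking convex hulls proves the claim for $\PG$.

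For SARP, consider a class $T$ that selects a single patch $x$, and let $S$ be the union of the earlier classes. The support condition says that $x$ lies on every budget in $T$ and strictly above every budget outside $S\cup T$. This is exactly the condition for $\G^{\mathrm{SARP}}$ to have an arc $S\to S\cup T$ with patch $x$. Hence the paths of $\G^{\mathrm{SARP}}$ are mapped onto the SARP types, and we again take convex hulls.

Finally, fix a label $(x,j)$. In $\G^{\mathrm{SARP}}$ it appears at most once for each $S\not\ni j$. In $\G^{\mathrm{GARP}}$ it appears at most once for each disjoint pair $(S,T)$ with $j\in T$. This gives the arc counts. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\PK$ is a face of $\PS$, it suffices to treat $\PK$ and $\PG$. Put $\Sigma=\{0,2\}$ in the first case and $\Sigma=\{0,1,2\}$ in the second, and let $c=|\Sigma|$.

Let $k$ be the largest even integer with $2k^4+3\le K$. Then $k\ge K^{1/4}/2>125$. Define
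\[
b=k^3,\qquad m=\Big\lfloor\frac{J}{b+1}\Big\rfloor,\qquad \gamma=\frac{40}{k},\qquad
Z=\Big\{z\in\{-1,1\}^k:\prod_{t=1}^kz_t=1\Big\},
\]
\[
\kappa=|Z|=2^{k-1},\qquad \lambda=(40\kappa)^{1/\gamma},\qquad L=(b\kappa\lambda^2)^2.
\]
Let $w$ be a most frequent coordinate sum among vectors in $\Sigma^b$. The vectors with sum $w$ form the set $Q$ of \emph{states}, and $q=|Q|$ satisfies $c^b/(2b+1)\le q\le3^b$. We have $\log_2L\le6\log_2k+2k+k(k+5)/10\le k^2$ and $\log_2(2b+1)\le k^2$. Hence
\begin{equation}\label{eq:qL}
q/L\ge c^{(1-2/k)b}>1.
\end{equation}
All expectations in this subsection refer to uniform distributions, and $m$ is assumed large in terms of $k$.

We use two published results.
\begin{itemize}
\item \emph{Yannakakis} \cite{Y}. If $(\phi_g)_g$ is a family of affine functions that are nonnegative on a polytope $\mathcal P$, then there are nonnegative functions $\alpha_r,\beta_r$ such that $\phi_g(\rho)=\sum_{r=1}^{\xc(\mathcal P)+1}\alpha_r(g)\beta_r(\rho)$ for all $g$ and all $\rho\in\mathcal P$.
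\item \emph{Friedman} \cite{Friedman}, in a weakened form. For even $k\ge4$ and all large $m$, there are permutations $\pi_1,\dots,\pi_k$ of $[m]$ such that the operator $(\mathsf Af)(i)=\frac1k\sum_tf(\pi_t(i))$ has Euclidean operator norm at most $3/\sqrt k$ on functions with mean zero.
\end{itemize}

The first lemma constructs an inconsistent parity system, together with a signed density $D$ under which it appears to be satisfied.\footnote{The density and the argument for its positivity follow Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}. Beck and Impagliazzo \cite{BI} likewise use large alphabets to obtain linear systems whose refutation involves almost all variables at once.} For $\HH\subseteq[m]$, call a real function on $Z^m$ \emph{$\HH$-simple} if it is a sum of functions each depending only on the coordinates in some set $U$ with $|U\setminus\HH|\le\gamma m$.

\begin{lemma}\label{lem:parity}
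There are sets $N_1,\dots,N_m\subseteq[m]$, functions $\sigma_1,\dots,\sigma_m:Z^m\to\{-1,1\}$, and a function $D:Z^m\to[-2^m,2^m]$ with the following properties.
\begin{enumerate}
\item Each $\sigma_v$ depends only on the coordinates in $N_v$, and $|N_v|\le k$. Each $i\in[m]$ belongs to at least one and at most $k$ of the sets $N_v$.
\item The function $\phi(z)=|\{v:\sigma_v(z)=-1\}|-1$ is nonnegative, and $\E[D\phi]=-1$.
\item If $|\HH|\le(1-3\gamma)m$ and $f$ is $\HH$-simple, then $\E[Df^2]\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the permutations above and let $N_v=\{i:\pi_t(i)=v\text{ for some }t\}$. Put
\[
\sigma_v(z)=\pm\prod_{(i,t):\,\pi_t(i)=v}z_{i,t},
\]
with the minus sign for $v=1$ only. Property~1 is immediate. Write $\sigma_W=\prod_{v\in W}\sigma_v$. By the definition of $Z$ we have $\sigma_{[m]}=-1$, so $\phi\ge0$.

Up to sign, $\sigma_W$ is a character of the group $Z^m$. It is independent of $z_i$ exactly when $(\mathsf A1_W)(i)\in\{0,1\}$. If this holds for every $i$, then $\mathsf A1_W$ is an indicator function with the same mean as $1_W$, and hence with the same variance. Since $3/\sqrt k<1$, this forces $W\in\{\varnothing,[m]\}$. Thus $\E\sigma_W=0$ for every other $W$.

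Moreover, $\sum_i\big((\mathsf A1_W)(i)-|W|/m\big)^2\le9m/(4k)$. If $m/4\le|W|\le m/2$, each coordinate on which $\sigma_W$ does not depend contributes at least $1/16$ to this sum. There are then at most $36m/k<\gamma m$ such coordinates. Therefore
\begin{equation}\label{eq:expand}
m/4\le|W|\le m/2\ \Longrightarrow\ \sigma_W\text{ depends on more than }(1-\gamma)m\text{ coordinates}.
\end{equation}

Let $D=\sum_{|W|<m/2}\sigma_W$. Then $\E[D\sigma_W]=1$ whenever $|W|<m/2$. Since $\phi=\sum_v(1-\sigma_v)/2-1$, we obtain $\E[D\phi]=-1$.

For property~3, write $f=\sum_\chi f_\chi\chi$, where $\chi$ ranges over the characters that depend on at most $\gamma m$ coordinates outside $\HH$. Call two of them equivalent if their product is $\pm\sigma_W$ for some $W$. Inequivalent characters satisfy $\E[D\chi\chi']=0$. In each equivalence class fix a member $\chi_0$, and write each member as $\chi=\epsilon_\chi\chi_0\sigma_{W_\chi}$ with $\epsilon_\chi=\pm1$ and $|W_\chi|\le m/2$. The product $\chi\chi_0$ depends on at most $|\HH|+2\gamma m\le(1-\gamma)m$ coordinates, so $|W_\chi|<m/4$ by \eqref{eq:expand}. Within a class we thus have $|W_\chi\triangle W_{\chi'}|<m/2$, and so $\E[D\chi\chi']=\epsilon_\chi\epsilon_{\chi'}$. Consequently $\E[Df^2]$ is the sum over classes of $(\sum_\chi\epsilon_\chi f_\chi)^2$.
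\end{proof}

A \emph{table} is a tuple $g=(g_1,\dots,g_m)$ of maps $g_i:Q\to Z$. For $s\in Q^m$, put $g(s)=(g_1(s_1),\dots,g_m(s_m))\in Z^m$. For a function $\alpha$ of the table, put
\[
\alpha^s(z)=\E_g[\alpha(g)\mid g(s)=z].
\]
Let $\nu=2b/(2b-1)$, the exponent conjugate to $2b$. For a random symmetric matrix $X$, write $\|X\|_\nu=(\E\tr|X|^\nu)^{1/\nu}$, and define $\|X\|_{2b}$ in the same way. These are rescaled Schatten norms of block-diagonal matrices, so H\"older's inequality and duality apply.

The next lemma writes $\alpha^s$ as a sum of squares whose terms decay rapidly outside an exceptional set of coordinates.\footnote{Testing a factorization against a signed density on a randomly embedded instance goes back to Chan et al.\ \cite{CLRS} and Lee, Raghavendra and Steurer \cite{LRS}. Approximation of smoothed factors by sums of squares, with exponentially small error, is the idea behind \cite{KL,PP}; see \cite{PP} also for a related preprint of OpenAI. What we need in addition is the exceptional set $\HH(s)$. Each of its coordinates costs almost a full factor $q$ in probability, and this yields the sharp base. We prove the lemma directly.}

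\begin{lemma}\label{lem:sos}
Let $\alpha$ be a nonnegative function of the table. For each $s\in Q^m$ there are a set $\HH(s)\subseteq[m]$ and vector-valued functions $\psi_U$ on $Z^m$, $U\subseteq[m]$, such that $\psi_U$ depends only on the coordinates in $U$ and, in the Euclidean norm,
\[
\alpha^s(z)=\Big|\sum_U\psi_U(z)\Big|^2,\qquad
|\psi_U(z)|^2\le(3\kappa)^m\lambda^{-2|U\setminus\HH(s)|}\|\alpha\|_\nu.
\]
Moreover, $\Pr_s\big(|\HH(s)|>t\big)\le2^m(L/q)^t$ for every $t\ge0$.
\end{lemma}

\begin{proof}
We first recall a version of the Powers--St\o rmer inequality \cite{PSt}. For positive semidefinite $X$ and $Y$,
\begin{equation}\label{eq:root}
\|(\sqrt X-\sqrt Y)^2\|_\nu\le\|X-Y\|_\nu.
\end{equation}
Indeed, if $v$ is a unit eigenvector of $\sqrt X-\sqrt Y$ with eigenvalue $d$, then
\[
|v^\top(X-Y)v|=|d|\,v^\top(\sqrt X+\sqrt Y)v\ge d^2.
\]
By Jensen's inequality, $v^\top|X-Y|^\nu v\ge|d|^{2\nu}$. Summing over an orthonormal eigenbasis and taking expectations gives \eqref{eq:root}.

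We construct positive semidefinite matrices $\Gamma_0,\dots,\Gamma_m$, where $\Gamma_i$ depends on $s_1,\dots,s_i$ and on the random maps $g_{i+1},\dots,g_m$. Start with the $1\times1$ matrix $\Gamma_0=\alpha$. Given $\Gamma_{i-1}$, define for $u\in Q$ and $z\in Z$
\[
M=\E_{g_i}[\Gamma_{i-1}],\qquad M_{u,z}=\E_{g_i}[\Gamma_{i-1}\mid g_i(u)=z].
\]
Call $u$ \emph{heavy} if $\|M_{u,z}-M\|_\nu>\lambda^{-2}\|\Gamma_{i-1}\|_\nu$ for some $z$. The set of heavy states depends only on $s_1,\dots,s_{i-1}$.

\emph{Step 1: At most $L$ states are heavy.}
Suppose there are $n\ge1$ heavy states $u$, with witnesses $z_u$. The random variables $f_u=\kappa\,1\{g_i(u)=z_u\}-1$ are independent, have mean zero, and satisfy $|f_u|\le\kappa$. Also $M_{u,z_u}-M=\E_{g_i}[f_u\Gamma_{i-1}]$. By duality there are symmetric matrices $Y_u$, depending on $g_{i+1},\dots,g_m$, such that $\|Y_u\|_{2b}=1$ and
\[
\E\tr\big(Y_u(M_{u,z_u}-M)\big)=\|M_{u,z_u}-M\|_\nu.
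\]
Summing over the heavy states gives
\[
n\lambda^{-2}\|\Gamma_{i-1}\|_\nu<\E\tr\Big(\Gamma_{i-1}\sum_uf_uY_u\Big)\le\|\Gamma_{i-1}\|_\nu\Big\|\sum_uf_uY_u\Big\|_{2b}.
\]
The $2b$th power of the last norm equals
\[
\sum_{u_1,\dots,u_{2b}}\E[f_{u_1}\cdots f_{u_{2b}}]\;\E\tr(Y_{u_1}\cdots Y_{u_{2b}}).
\]
A term vanishes if some state occurs exactly once. The other terms involve at most $b$ distinct states, so there are at most $n^bb^{2b}$ of them. By H\"older's inequality, each has absolute value at most $\kappa^{2b}$. Hence $n\lambda^{-2}\le b\kappa\sqrt n$, that is, $n\le L$.

Let $\HH(s)$ be the set of $i$ such that $s_i$ is heavy at stage $i$. By successive conditioning, a fixed set of $h$ indices is contained in $\HH(s)$ with probability at most $(L/q)^h$. A union bound and \eqref{eq:qL} give the last claim of the lemma.

\emph{Step 2: The recursion.}
Put $\lambda_i=1$ if $s_i$ is heavy, and $\lambda_i=\lambda$ otherwise. Form the row of $\kappa+1$ blocks, indexed by $\{0\}\cup Z$,
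\[
R=\Big[\ \sqrt M\ \Big|\ \big(\lambda_i(\sqrt{M_{s_i,z}}-\sqrt M)\big)_{z\in Z}\ \Big],
\]
and set $\Gamma_i=R^\top R$. Since $R^\top R$ and $RR^\top$ have the same nonzero eigenvalues, \eqref{eq:root} gives
\[
\|\Gamma_i\|_\nu
=\Big\|M+\lambda_i^2\sum_z\big(\sqrt{M_{s_i,z}}-\sqrt M\big)^2\Big\|_\nu
\le\|M\|_\nu+\lambda_i^2\sum_z\|M_{s_i,z}-M\|_\nu.
\]
By Jensen's inequality, both $\|M\|_\nu$ and $\frac1\kappa\sum_z\|M_{s_i,z}\|_\nu$ are at most $\|\Gamma_{i-1}\|_\nu$. The right side is therefore at most $(1+2\kappa)\|\Gamma_{i-1}\|_\nu$ if $s_i$ is heavy, and at most $(1+\kappa)\|\Gamma_{i-1}\|_\nu$ otherwise. It follows that
\begin{equation}\label{eq:gram}
\|\Gamma_m\|_\nu\le(3\kappa)^m\|\alpha\|_\nu.
\end{equation}

\emph{Step 3: The decomposition.}
Let $e_0$ and $e_z$, $z\in Z$, be the standard basis of $\R^{\kappa+1}$. For $z_i\in Z$, put $V_i=(e_0+\lambda_i^{-1}e_{z_i})\otimes\mathrm{Id}$. Then $RV_i=\sqrt{M_{s_i,z_i}}$, so
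\[
V_i^\top\Gamma_iV_i=\E_{g_i}[\Gamma_{i-1}\mid g_i(s_i)=z_i].
\]
The matrices $V_i$ do not depend on the table. Iterating this identity gives
\[
\alpha^s(z)=\big|\sqrt{\Gamma_m}\,V_m\cdots V_1\big|^2.
\]
The vector $V_m\cdots V_1$ is the tensor product of the vectors $e_0+\lambda_i^{-1}e_{z_i}$. It expands as $\sum_U\lambda^{-|U\setminus\HH(s)|}e_U(z)$, where $e_U(z)$ is a standard basis vector determined by $(z_i)_{i\in U}$. Set
\[
\psi_U(z)=\lambda^{-|U\setminus\HH(s)|}\sqrt{\Gamma_m}\,e_U(z).
\]
The matrix $\Gamma_m$ is not random, so its operator norm is at most $\|\Gamma_m\|_\nu$. The bound on $\psi_U$ follows from \eqref{eq:gram}.
\end{proof}

\begin{lemma}\label{lem:rank}
If $\phi(g(s))=\sum_{r=1}^N\alpha_r(g)\beta_r(s)$ for all tables $g$ and all $s\in Q^m$, with $\alpha_r,\beta_r\ge0$, then
\[
N\ge\frac{(q/L)^{(1-3\gamma)m}}{2m\,4^m}.
\]
\end{lemma}

\begin{proof}
Discard zero terms and rescale so that $\max\alpha_r=1$. Since $\phi\le m$, we have $\beta_r\le m$ and $\sum_r\E\alpha_r\,\E\beta_r\le m$. For each $s$, the string $g(s)$ is uniform on $Z^m$. Lemma~\ref{lem:parity} therefore gives
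\begin{equation}\label{eq:minus}
-1=\sum_r\E_s\Big[\beta_r(s)\,\E_z\big[D(z)\alpha_r^s(z)\big]\Big].
\end{equation}
We claim that the $r$th summand is at least
\begin{equation}\label{eq:term}
-m\,4^m(L/q)^{(1-3\gamma)m}-3\cdot4^{-m}\,\E\alpha_r\,\E\beta_r.
\end{equation}
Drop the index $r$, and note that $\E_z\alpha^s=\E\alpha$ for every $s$. If $\E\alpha<q^{-m}$, the summand is at least $-m2^mq^{-m}$, which suffices.

Otherwise, since $0\le\alpha\le1$ and $q\le4^b$,
\[
\|\alpha\|_\nu\le(\E\alpha)^{1-1/(2b)}\le2^m\,\E\alpha.
\]
Apply Lemma~\ref{lem:sos}. We always have $|\E_z[D\alpha^s]|\le2^m$, so the vectors $s$ with $|\HH(s)|>(1-3\gamma)m$ contribute at least the first term of \eqref{eq:term}.

For any other $s$, write $\psi=\sum_U\psi_U=\psi'+\psi''$, where $\psi'$ collects the sets $U$ with $|U\setminus\HH(s)|\le\gamma m$. Each component of $\psi'$ is $\HH(s)$-simple, so $\E[D|\psi'|^2]\ge0$. Since $\lambda^\gamma=40\kappa$, at every point
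\[
|\psi''|\le2^m(40\kappa)^{-m}(6\kappa)^{m/2}\sqrt{\E\alpha}\le8^{-m}\sqrt{\E\alpha}.
\]
Now $\alpha^s=|\psi'|^2+2\langle\psi,\psi''\rangle-|\psi''|^2$ and $\E|\psi|^2=\E\alpha$. By the Cauchy--Schwarz inequality,
\[
\E_z[D\alpha^s]\ge-2^m\cdot3\cdot8^{-m}\,\E\alpha.
\]
This proves \eqref{eq:term}. Summing over $r$ in \eqref{eq:minus}, we get
\[
1\le Nm\,4^m(L/q)^{(1-3\gamma)m}+3m\,4^{-m},
\]
and the last term is at most $1/2$.
\end{proof}

It remains to realize the numbers $\phi(g(s))$ on a face of $\mathcal P$, where $\mathcal P$ is $\PK$ or $\PG$.

\emph{Available patches.}
Fix $j$, and prescribe a level relative to every other budget, with at most $k^4$ of these levels nonzero. We claim that some patch on $\B_j$ has these levels.\footnote{This is the neighborliness of cyclic polytopes \cite{Gale}.} Let $\omega=1/(2J+2)$ and
\[
f(t)=(t-t_j)^2\prod_{\ell\text{ of level }1}(t-t_\ell)^2\prod_{\ell\text{ of level }2}\big((t-t_\ell)^2-\omega^2\big).
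\]
Then $f(t_j)=0$, and $f(t_\ell)$ is positive, zero or negative according as the level of $\ell$ is $0$, $1$ or $2$. The degree of $f$ is at most $2k^4+2\le K-1$. The polynomials appearing in \eqref{eq:prices} form a basis for the polynomials of degree at most $K-1$, so there is $d\in\R^K$ with $p_\ell^\top d=f(t_\ell)$ for all $\ell$. For small $\theta>0$, the bundle $y=\mathbf 1+\theta d$ is positive and satisfies $p_\ell^\top y-1=\theta f(t_\ell)$. This proves the claim.

\emph{The face.}
Choose $m$ disjoint blocks of $b$ budgets each, and $m$ further budgets $\tau_1,\dots,\tau_m$, the tests. Declare the following patches \emph{permitted}. In each case, all unspecified levels relative to other budgets are $0$.
\begin{itemize}
\item On $\tau_v$, one patch for each choice of states $(s_i)_{i\in N_v}\in Q^{N_v}$. It has level $s_{i,h}$ relative to the $h$th budget of block $i$, for $i\in N_v$ and $h\in[b]$.
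\item On each budget of block $i$, one patch for each $e\in\Sigma$. It has level $e$ relative to every $\tau_v$ with $i\in N_v$.
\item On each leftover budget, the patch strictly above all other budgets.
\end{itemize}
These patches exist because $kb=k^4$. When $\Sigma=\{0,2\}$, none is an intersection patch. Let $\mathcal P_1$ be the face of $\mathcal P$ on which all other coordinates vanish.

Consider a rational type in $\mathcal P_1$. Let $e_{i,h}$ be the value of $e$ selected on the $h$th budget of block $i$, and let $s_i$ be the state selected for that block by some test $\tau_v$ with $i\in N_v$. If $e_{i,h}+s_{i,h}\ge3$, the two budgets form a cycle with a strict arc. Hence $e_{i,h}\le2-s_{i,h}$, and
\begin{equation}\label{eq:block}
\sum_{h=1}^be_{i,h}\le2b-w.
\end{equation}
The left side is a linear function of the type, so \eqref{eq:block} is a valid inequality for $\mathcal P_1$. Let $\mathcal P_2$ be the face on which it holds with equality for every $i$. For a type in $\mathcal P_2$ we have $s_{i,h}=2-e_{i,h}$, so all tests $\tau_v$ with $i\in N_v$ select the same state $s_i$. The type is thus determined by a vector $s\in Q^m$.

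Conversely, each $s\in Q^m$ determines a choice type $a^s$ in this way. Give the score $1$ to every test and leftover budget, and the score $s_{i,h}$ to the $h$th budget of block $i$. In the graph of $a^s$, nonstrict arcs preserve the score and strict arcs lower it. Hence no cycle contains a strict arc. When $\Sigma=\{0,2\}$ all arcs are strict, so there is no cycle at all. We conclude that $\mathcal P_2=\operatorname{conv}\{a^s:s\in Q^m\}$.

\emph{Conclusion.}
Fix a table $g$. The value $\sigma_v(g(s))$ is determined by the patch that $a^s$ selects on $\tau_v$. Let $\phi_g(\rho)$ be $-1$ plus the sum of the coordinates $(x,\tau_v)$ of $\rho$, over all $v$ and all permitted patches $x$ for which this value is $-1$. Then $\phi_g$ is affine and $\phi_g(a^s)=\phi(g(s))\ge0$. Yannakakis's theorem applied to $\mathcal P_2$, Lemma~\ref{lem:rank} and \eqref{eq:qL} give
\[
\log_c\big(\xc(\mathcal P)+1\big)
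\ge\Big(1-\frac{120}k\Big)\Big(1-\frac2k\Big)bm-3m
\ge\Big(1-\frac{123}k\Big)(b+1)m.
\]
Since $(b+1)m\ge J-b$, we have $\xc(\mathcal P)\ge c^{(1-125/k)J}$ for all large $J$. Finally, $125/k\le250K^{-1/4}=\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:prune}}

In this subsection, ``type'' means KS type. By the definition of $\G^{\mathrm{KS}}$, the paths mapped to a type correspond to the topological orderings of its graph. A $0$--$1$ vector is not a convex combination of other $0$--$1$ vectors. Hence a set of nodes is sufficient if and only if, for every type, it contains all nodes of at least one path for that type.

Call $S\subseteq[J]$ \emph{closed} for a type if no arc of its graph enters $S$ from outside. The closed sets are exactly the nodes on the paths for that type. A \emph{sink} of $S$ is a member of $S$ with no arc to another member of $S$. Deleting any set of sinks from a closed set leaves a closed set. Call $S$ \emph{rigid} if there is a type for which $S$ is closed and has fewer than $2^{-12}J$ sinks.

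\begin{lemma}\label{lem:rigid}
If $K\le3$, there are at most $2^{(1-2^{-25})J}$ rigid sets.
\end{lemma}

\begin{proof}
Suppose there are more, and let $S$ be a uniformly random rigid set. Put $\eta=2^{-12}$. Choose an inclusion-maximal $F\subseteq[J]$ for which some $A\subseteq F$ satisfies\footnote{This conditioning device is from G\"o\"os et al.\ \cite{GLMWZ}.}
\[
\Pr(S\cap F=A)\ge2^{-(1-\eta)|F|}.
\]
The empty set qualifies, so $F$ exists. The left side is less than $2^{2^{-25}J-|F|}$, which gives $|F|<2^{-13}J$.

From now on, condition on $S\cap F=A$, and call the indices outside $F$ \emph{free}. By maximality, every pattern of membership in $S$ on $n\ge1$ free indices has probability less than $2^{-(1-\eta)n}$. For $n\le8$, every such pattern therefore has probability at least
\begin{equation}\label{eq:pattern}
1-(2^n-1)2^{-(1-\eta)n}\ge2^{-n}-\eta n\ge2^{-9}.
\end{equation}

Let $C=\operatorname{conv}\{p_\ell:\ell\notin A\}$. We claim that $p_j$ is a vertex of $C$ for every free $j$. If not, Carath\'eodory's theorem writes $p_j$ as a convex combination of at most four other vectors $p_\ell$ with $\ell\notin A$. Indices in $F\setminus A$ never belong to $S$. So by \eqref{eq:pattern}, some rigid $S$ contains $j$ and none of these $\ell$. Take a type for which $S$ is closed, and a bundle $y$ in its patch on $\B_j$. Then $p_\ell^\top y>1$ for each of these $\ell$, contradicting $p_j^\top y=1$.

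Since $C$ has dimension at most three, its edge graph is planar. The degrees sum to at most $6J$, so at least $J/4-|F|$ free indices have degree at most $7$. Call a free index \emph{isolated} if it belongs to $S$ and none of its neighbors in this graph does. By \eqref{eq:pattern}, the expected number of isolated indices is at least $2^{-9}(J/4-|F|)$. Fix a rigid $S$ with $S\cap F=A$ and at least this many isolated indices, and fix a type witnessing its rigidity.

Let $j$ be isolated, and suppose that the graph of the type has an arc $j\to i$ with $i\in S$. Take $y$ in the patch selected on $\B_i$. Then $p_j^\top y<1$. Since $S$ is closed, $p_n^\top y>1$ for every neighbor $n$ of $j$. Let $\ell\ne j$ be any other free index. The edges at a vertex generate its tangent cone, so
\[
p_\ell=p_j+\sum_n\mu_n(p_n-p_j),\qquad\mu_n\ge0,
\]
where $n$ ranges over the neighbors of $j$. Here $\mu:=\sum_n\mu_n\ge1$, because $p_\ell$ is a vertex of $C$ different from $p_j$. Therefore
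\[
p_\ell^\top y-1=(1-\mu)(p_j^\top y-1)+\sum_n\mu_n(p_n^\top y-1)>0.
\]
Since $p_i^\top y=1$, the index $i$ is not free, and so $i\in A$. The same inequality shows that no other isolated index has an arc to $i$.

Thus at most $|A|$ isolated indices fail to be sinks. The number of sinks is at least
\[
2^{-9}(J/4-|F|)-|A|\ge2^{-11}J-2|F|>2^{-12}J,
\]
which contradicts the choice of the type.
\end{proof}

We now prove part~1.\footnote{Sampling the middle layer of a subset recursion, when a solution can be split in half in many ways, is an idea used by Nederlof \cite{Nederlof} for set cover.} Let $H$ be the binary entropy function. For $\xi\le1/2$, a Hamming ball of radius $\xi J$ contains at most $2^{H(\xi)J}$ subsets of $[J]$. Fix absolute constants $0<\xi<\zeta$ with
\[
3\zeta<2^{-12},\qquad H(3\zeta)<2^{-25},\qquad H(\xi)<\zeta.
\]
Put $h=\lfloor J/2\rfloor$ and $r=\lceil\zeta J\rceil$, and let $J$ be large enough that $2r\le3\zeta J$.

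Call a type \emph{flexible} if it has at least $2^r$ closed sets of size $h$. Draw $J^22^{J-r}$ subsets of $[J]$ independently and uniformly. For a given flexible type, the probability that no draw is a closed set of size $h$ is at most $e^{-J^2}$. There are at most $2^{J(J-1)}$ types. Hence some family $\mathcal C$ with $|\mathcal C|\le J^22^{J-r}$ contains a closed set of size $h$ for every flexible type.

Keep a node $S$ if at least one of the following holds:
\begin{enumerate}
\item[(a)] $\big||S|-h\big|>\xi J$;
\item[(b)] $S$ is within Hamming distance $\xi J$ of a member of $\mathcal C$;
\item[(c)] $S$ is within Hamming distance $3\zeta J$ of a rigid set.
\end{enumerate}
By Hoeffding's inequality, the bound on $|\mathcal C|$, and Lemma~\ref{lem:rigid}, for large $J$ we keep at most
\[
2^J\Big(2e^{-\xi^2J/2}+J^22^{(H(\xi)-\zeta)J}+2^{(H(3\zeta)-2^{-25})J}\Big)\le(2-\delta)^J
\]
nodes, for a suitable absolute constant $\delta>0$.

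We check that these nodes are sufficient. A flexible type has a path through a member of $\mathcal C$ of size $h$, and every node on that path satisfies (a) or (b). For any other type, take any of its paths, and let $S^*$ be the node of size $h+r$. If $S^*$ had at least $2r$ sinks, deleting $r$ of them would give at least $\binom{2r}{r}\ge2^r$ closed sets of size $h$, and the type would be flexible. So $S^*$ has fewer than $2r<2^{-12}J$ sinks and is rigid. Every node on the path either satisfies (a) or is within distance $r+\xi J\le3\zeta J$ of $S^*$. This proves sufficiency. At most $I$ arcs leave each node, which gives the bound on $\xc(\PK)$.

For part~2, it is enough to treat $K=4$, since further goods can be given price $1$ and quantity $0$. With $t_j=j/(J+1)$ and $\omega=1/(2J+2)$, let $p_j=p(t_j)$, where
\[
p(t)=(121+t^4)(1,1,1,1)+40\,(t,\ t^2,\ t^3,\ -t-t^2-t^3).
\]
These prices are positive and distinct. Let $f(t)=t^4+c_3t^3+c_2t^2+c_1t+c_0$ have all its roots in $[0,1]$, so that $|c_0|\le1$, $|c_1|,|c_3|\le4$ and $|c_2|\le6$. Define
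\[
d_4=\frac14\Big(1-\frac{c_1+c_2+c_3}{40}\Big),\qquad d_n=d_4+\frac{c_n}{40}\quad(n=1,2,3).
\]
Then $d$ is positive, its coordinates sum to one, and the bundle $y=d/(121-c_0)$ satisfies
\[
p(t)^\top y-1=\frac{f(t)}{121-c_0}.
\]
The choice $f(t)=(t-t_j)^4$ gives a patch on $\B_j$ strictly above all other budgets. For $\ell\ne j$, the choice $f(t)=(t-t_j)^2\big((t-t_\ell)^2-\omega^2\big)$ gives a patch on $\B_j$ strictly below $\B_\ell$ and strictly above all the rest.

Consequently, for every ordering $j_1,\dots,j_J$ of the budgets, some type has the graph $j_1\to j_2\to\cdots\to j_J$. This graph has only one topological ordering, so a sufficient set must contain all the sets $\{j_1,\dots,j_n\}$, $0\le n\le J$. Every subset of $[J]$ has this form for some ordering. \qed

\end{document}
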